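# Learning the common manifold at nuisance-free rates in the isometric product model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the common manifold model of Talmon and Wu, each of two sensors observes the isometric product of a common manifold and a compact nuisance space. We show that the common geometry can be learned from $n$ samples at a rate that does not depend on the nuisance spaces, which may be infinite-dimensional. We assume bounded diameters, and that the maximal correlation between each nuisance variable and the remaining variables is bounded away from one. If both sensors induce the same metric on the common space, a closed-form filter recovers its normalized, centered squared-distance matrix with operator norm error $O(n^{-1/2}\log^{3/2}n)$. If they see different smooth embeddings in Euclidean spaces of known dimensions, with known regularity bounds, alternating the filter recovers both point clouds with root mean square error of the same order, in polynomial time. If they see the geodesic distances of two metrics from a known $C^\infty$-compact family on a known closed manifold, sampled with density bounded below, an exhaustive search recovers both metric tensors and the sample positions, up to diffeomorphism, with error $n^{-1/2+o(1)}$. The exponent $1/2$ is optimal for the pairwise distances, and the correlation condition cannot be dropped.

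## 1. Introduction

When two sensors record the same system, each recording mixes the state of the system with effects specific to the sensor. These effects may have rich structure, and may have many more degrees of freedom than the system itself. A basic question in sensor fusion is how much data is needed to remove them.

The linear version of this question is well developed. Joint and individual components can be separated in data matrices [15] and in multiplex networks [17], and minimax rates are known for the shared subspace of two low-rank matrices in Gaussian noise [21]. Nonlinear relations are addressed by kernel canonical correlation analysis [8], co-regularization [19] and jointly smooth functions [2]. For nonlinear mixtures with finite-dimensional private variables, [16] bounds the dependence of a learned representation on those variables in terms of the complexity of the encoder class.

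We study the geometric formulation due to Talmon and Wu [23]. Each sensor observes an isometric copy of $\mathcal M\times\mathcal N_k$. The manifold $\mathcal M$ is common, although its metric may depend on the sensor, and $\mathcal N_k$ is an arbitrary compact metric space. They analyze the alternating diffusion (AD) algorithm of Lederman and Talmon [13] at the population level, and remark that enough data must be available to average out the nuisance variables. They leave open how much is enough. Later work treats other composite operators [20], landmarks [26], interpolation of kernels for products of manifolds [10], and additive high-dimensional noise [3, 4].

AD is built from near neighbors. On a product of dimension $d+q$, a typical point has a neighbor within distance $h$ only when $n\gtrsim h^{-(d+q)}$. For a general compact nuisance space it may have no near neighbor at any given sample size. This suggests that the nuisance dimension must enter the sample complexity. We prove that in this model it does not.

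Our contributions are the following. Throughout, the diameters are bounded and the maximal correlation condition (A2) below holds.

(i) We give a closed-form filter that removes the nuisance from the matrix of squared distances. When the two common metrics agree, its operator norm error is $O(n^{-1/2}\log^{3/2}n)$, with no assumption on dimension, rank, spectral gap or smoothness (Theorem 3.1).

(ii) When the sensors see different smooth finite-dimensional embeddings, with known dimensions and regularity bounds, alternating the filter converges geometrically from a zero initialization. It recovers both point clouds at the same rate (Theorem 3.2).

(iii) For geodesic distances of two metrics from a known smooth compact family, with sampling density bounded below, we recover each metric and its whole Laplace–Beltrami spectrum at rate $n^{-1/2+o(1)}$ (Theorem 3.3). This estimator is not computationally efficient.

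(iv) No estimator recovers the pairwise distances faster than $n^{-1/2}$, and without a uniform correlation bound none is uniformly consistent (Theorem 3.5).

To our knowledge, these are the first guarantees for the common geometry that are uniform over the nuisance spaces. A related line of work reconstructs one manifold from distances with independent errors [6, 7, 9]. Here the errors are themselves squared distances. They are dependent and may be correlated with the common variable, so averaging alone does not remove them.

The paper is organized as follows. Section 2 presents the model and the filter. Section 3 states the statistical results. Section 4 describes the alternating algorithm, and Section 5 concludes. The results of Section 3 are proved in the Appendix.

## 2. Common Manifold Model and Manifold Filtering

### 2.1. Common manifold model

#### 2.1.1. Geometric model

Index the sensors by $k=1,2$ and put $k'=3-k$. Let $\mathcal M$ be a compact space with two compatible metrics, whose squares are $a_1$ and $a_2$. Let $\mathcal N_k$ be a compact metric space with squared distance $b_k$. A state is a triple $\xi=(x,y^{(1)},y^{(2)})\in\mathcal M\times\mathcal N_1\times\mathcal N_2$. As in [23], the squared distance between two readings of sensor $k$ is
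$$D_k(\xi,\tilde\xi)=a_k(x,\tilde x)+b_k(y^{(k)},\tilde y^{(k)}).\tag{1}$$
Two choices of $a_k$ appear in [23]: the squared geodesic distance of a Riemannian metric $g_k$, and the squared chordal distance $|\iota_k(x)-\iota_k(\tilde x)|^2$ of an embedding $\iota_k$. We treat both.

#### 2.1.2. Statistical model

The states $\xi_1,\dots,\xi_n$, $n\ge4$, are independent with law $\nu$, and $\nu_n$ is their empirical measure. We observe only the numbers $D_k(\xi_i,\xi_j)$. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\mathbf H$ | Centering matrix $\mathbf I-\mathbf 1\mathbf 1^T/n$ |
| $[f]$ | The vector $n^{-1/2}\mathbf H\,(f(\xi_i))_i$ of a function $f$ |
| $[\![c]\!]$ | The matrix $n^{-1}\mathbf H\,(c(\xi_i,\xi_j))_{ij}\,\mathbf H$ of a kernel $c$ |
| $\mathbf A_k,\ \mathbf B_k,\ \mathbf D_k$ | $[\![a_k]\!],\ [\![b_k]\!],\ [\![D_k]\!]$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
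| $\Vert f\Vert_\nu,\ \Vert f\Vert_n$ | Norms in $L^2(\nu)$ and $L^2(\nu_n)$ |
| $\preceq$ | Positive semidefinite order |
| $\tau_n$ | $n^{-1/2}\log^{3/2}n$ |

*Table 1: Notation.*

Thus $\mathbf D_k=\mathbf A_k+\mathbf B_k$ and $\|[f]\|=\min_{c\in\mathbb R}\|f-c\|_n$. The matrix $-\mathbf A_k/2$ is the one that classical multidimensional scaling would diagonalize if there were no nuisance. With our normalization its leading eigenvalues are of order one.

### 2.2. Manifold filtering under the common manifold model

**Definition 2.1 (Manifold filter).** For a symmetric matrix $\mathbf D$, a number $\tau>0$ and a reference matrix $\mathbf G\succeq\tau^2\mathbf I$, let
$$\operatorname{Filt}(\mathbf D;\mathbf G,\tau)=\mathbf G(\mathbf G+\mathbf N)^{-1}\mathbf D,\qquad \mathbf N=\tau^2(\mathbf D\mathbf G^{-1}\mathbf D+\mathbf I).$$

This has the form of a Wiener filter. The reference $\mathbf G$ will be built from the other sensor and plays the role of the signal covariance. Since $\tau^2\mathbf G^{-1}$ is the residual operator of a ridge regression, $\mathbf N$ measures the part of $\mathbf D$ that the other sensor fails to explain.

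We repeatedly use Douglas's factorization lemma [5], in the following form. Let $\mathbf G=\sum_lR_lR_l^T$, where the $R_l$ are bounded linear maps from Hilbert spaces to $\mathbb R^n$.

- If $SS^T\preceq\mathbf G$, then every $Sw$ equals $\sum_lR_lw_l$ with $\sum_l\|w_l\|^2\le\|w\|^2$.
- If $\mathbf G$ is invertible, then $\|\mathbf G^{-1/2}\sum_lR_lw_l\|^2\le\sum_l\|w_l\|^2$.

The main result of this section is deterministic. Its first hypothesis says that the reference explains the signal. The second says that the reference cannot explain the nuisance.

**Theorem 2.2.** Let $\mathbf D=\mathbf A+\mathbf B$ with $\mathbf A,\mathbf B$ symmetric, and let $\mathbf G\succeq\tau^2\mathbf I$. Suppose that for some $\lambda,\kappa\ge1$,
$$\|\mathbf G^{-1/2}\mathbf A\|\le\lambda,\tag{F1}$$
$$\|\mathbf Bv\|\le\kappa\tau\big(\|\mathbf G^{-1/2}\mathbf Bv\|+\|v\|\big)\quad\text{for all }v.\tag{F2}$$
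Then $\|\operatorname{Filt}(\mathbf D;\mathbf G,\tau)-\mathbf A\|\le24\kappa^2\lambda^2\tau$.

*Proof.* Condition (F1) is equivalent to $\mathbf A^2\preceq\lambda^2\mathbf G$. We have
$$v^T\mathbf Nv=\tau^2\|\mathbf G^{-1/2}\mathbf Dv\|^2+\tau^2\|v\|^2,$$
and $\mathbf G^{-1/2}\mathbf Dv$ differs from $\mathbf G^{-1/2}\mathbf Bv$ by at most $\lambda\|v\|$. Using (F2) for the first inequality and $\tau\|\mathbf G^{-1/2}\|\le1$ for the second, we get
$$\mathbf B^2\preceq9\kappa^2\lambda^2\mathbf N,\qquad \mathbf N\preceq3(\mathbf B^2+\lambda^2\tau^2\mathbf I).\tag{2}$$

Take $z\in\mathbb R^n$ and put $\alpha=\|\mathbf G^{-1/2}z\|$, $\beta=\|\mathbf N^{-1/2}z\|$. By (2) and factorization, $z=\mathbf Bv+\lambda\tau e$ with $\|v\|,\|e\|\le\sqrt3\beta$. Hence $\|\mathbf G^{-1/2}\mathbf Bv\|\le\alpha+\sqrt3\lambda\beta$, and (F2) gives
$$\|z\|\le\kappa\lambda\tau(\alpha+3\sqrt3\beta)\le6\kappa\lambda\tau(\alpha^2+\beta^2)^{1/2}.$$
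In other words, the parallel sum [1] $\boldsymbol\Sigma=(\mathbf G^{-1}+\mathbf N^{-1})^{-1}$ satisfies $\|\boldsymbol\Sigma\|^{1/2}\le6\kappa\lambda\tau$.

Let $\mathbf Q=\mathbf G(\mathbf G+\mathbf N)^{-1}$. Then $\mathbf Q=\boldsymbol\Sigma\mathbf N^{-1}$ and $\mathbf I-\mathbf Q=\boldsymbol\Sigma\mathbf G^{-1}$, so
$$\mathbf Q\mathbf N\mathbf Q^T+(\mathbf I-\mathbf Q)\mathbf G(\mathbf I-\mathbf Q)^T=\boldsymbol\Sigma .$$
By (2) and (F1), $\|\mathbf Q\mathbf B\|\le3\kappa\lambda\|\boldsymbol\Sigma\|^{1/2}$ and $\|(\mathbf I-\mathbf Q)\mathbf A\|\le\lambda\|\boldsymbol\Sigma\|^{1/2}$. Finally, $\mathbf Q\mathbf D-\mathbf A=\mathbf Q\mathbf B-(\mathbf I-\mathbf Q)\mathbf A$. ∎

**Remark 2.3.** If $\mathbf G_0$ satisfies (F1) and (F2), and $c^{-2}\mathbf G_0\preceq\mathbf G\preceq c^2\mathbf G_0$, then $\mathbf G$ satisfies them with constants $c\lambda$ and $c\kappa$. So the reference is needed only up to a constant factor.

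## 3. Analysis of the filter under the common manifold model

We begin with the standing assumptions.

**(A1)** $a_k\le1$ and $b_k\le1$ for $k=1,2$.

**(A2)** There is $\delta\in(0,1]$ such that, for $k=1,2$ and all bounded measurable $f$ on $\mathcal N_k$,
$$\mathbb E\operatorname{Var}\big(f(y^{(k)})\mid x,y^{(k')}\big)\ge\delta\operatorname{Var}f(y^{(k)}).$$

Assumption (A2) says that the maximal correlation between $y^{(k)}$ and $(x,y^{(k')})$ is at most $\sqrt{1-\delta}$. It holds with $\delta=1$ for independent variables. We do not require the conditional independence of the nuisances given $x$ that is assumed in [23].

When conditional independence does hold, it suffices that the conditional laws of $y^{(k)}$ given $x$ all dominate $\delta$ times one fixed probability measure. Indeed, $y^{(k)}$ can then be generated so that, on an event of probability $\delta$ independent of $x$, it is drawn independently of $x$. This gives $\mathbb E\operatorname{Var}(\varphi(x)\mid y^{(k)})\ge\delta\operatorname{Var}\varphi(x)$, and maximal correlation is symmetric.

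Nothing else is assumed about the nuisance. Below, "with high probability" means with probability at least $1-Cn^{-2}$, where $C$ has the same dependencies as the other constants in the statement.

The first theorem concerns equal metrics. Here $\mathcal M$ may be any compact metric space.

**Theorem 3.1.** Assume (A1), (A2) and $a_1=a_2$. With high probability,
$$\big\|\operatorname{Filt}(\mathbf D_1;\mathbf D_2^2+\tau_n^2\mathbf I,\tau_n)-\mathbf A_1\big\|\le C\delta^{-2}\tau_n,$$
where $C$ is an absolute constant. More generally, let $\tau\ge\tau_n$ and replace each $\mathbf D_k$ by any symmetric matrix within $\tau$ of it in operator norm. Then the statement holds with $\tau$ in place of $\tau_n$.

The first estimator has no tuning parameter. The second statement allows for errors in the identity (1).

For unequal metrics, the ranges of $\mathbf A_1$ and $\mathbf A_2$ may intersect trivially, so there need not be a shared subspace to estimate. We first consider chordal distances.

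**(A3)** $a_k(x,\tilde x)=|\iota_k(x)-\iota_k(\tilde x)|^2$, where $\iota_k:\mathcal M\to\mathbb R^{p_k}$, $p_k\le p$, and $\operatorname{Cov}\iota_k(x)\succeq L^{-1}\mathbf I$. Moreover $\iota_k=f_k\circ\iota_{k'}$ for maps $f_k:\mathbb R^{p_{k'}}\to\mathbb R^{p_k}$ with $\|f_k\|_{C^{2p+2}}\le L$.

Any two smooth embeddings of a closed manifold, sampled with full support, satisfy (A3) for some $L$ once $\mathbb R^{p_k}$ is taken to be the affine span of the image. The manifold, the embeddings and the maps $f_k$ are unknown.

**Theorem 3.2.** Assume (A1)–(A3). The parameters of Algorithm 1 in Section 4 can be chosen, depending only on $p_1,p_2,p,L,\delta$, so that with high probability its output satisfies
$$\operatorname{err}_k:=\min_{T}\Big(\frac1n\sum_{i=1}^n|\hat z_{k,i}-T\iota_k(x_i)|^2\Big)^{1/2}\le C(p,L,\delta)\,\tau_n,\qquad k=1,2.$$
The minimum is over Euclidean isometries $T$. The algorithm uses $O(\log n)$ products, inversions and eigendecompositions of $n\times n$ matrices.

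Next we consider geodesic distances. These kernels have infinite rank in general and are singular on the cut locus.

**(A4)** $\mathcal M$ is a closed connected $d$-dimensional manifold with a fixed background metric and normalized volume $\mathrm{vol}$. The set $\mathcal G$ is a $C^\infty$-compact family of Riemannian metrics on $\mathcal M$. We have $a_k=d_{g_k}^2$ with $g_1,g_2\in\mathcal G$, and the law $\mu$ of $x$ satisfies $\mu\ge c_0\,\mathrm{vol}$.

For example, $\mathcal G$ may consist of all metrics obeying a given positive lower bound and given upper bounds on the derivatives of each order. No smoothness of $\mu$ is needed.

**Theorem 3.3.** Assume (A1), (A2) and (A4), and fix $k$. There is an estimator $(\hat g,\hat x_1,\dots,\hat x_n)\in\mathcal G\times\mathcal M^n$, using only the data and $(\mathcal M,\mathcal G,c_0,\delta)$, with the following property. For every $\gamma>0$, with high probability there is a diffeomorphism $\Phi$ of $\mathcal M$ such that
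$$\|\Phi^*\hat g-g_k\|_\infty+\Big(\frac1n\sum_{i=1}^nd_{\hat g}(\hat x_i,\Phi(x_i))^2\Big)^{1/2}\le Cn^{-1/2+\gamma},$$
where $C=C(\mathcal M,\mathcal G,c_0,\delta,\gamma)$.

Comparing lengths of curves and Rayleigh quotients gives the following corollary.

**Corollary 3.4.** In the setting of Theorem 3.3, with high probability the numbers $d_{\hat g}(\hat x_i,\hat x_j)$ estimate $d_{g_k}(x_i,x_j)$ with root mean square error $O(n^{-1/2+\gamma})$. All nonzero Laplace–Beltrami eigenvalues of $\hat g$ simultaneously estimate those of $g_k$ with relative error $O(n^{-1/2+\gamma})$.

The limiting operator of AD in [23] mixes the two metrics and the sampling density. Corollary 3.4 recovers the undeformed spectrum of each metric separately.

The last theorem gives the lower bounds.

**Theorem 3.5.** Let $\mathcal M$ be a closed connected Riemannian manifold of positive dimension with $\mu=\mathrm{vol}$. Let $a_1=a_2=a\le1/2$ be its squared geodesic distance, or the squared chordal distance of a smooth isometric embedding. All of these are known. There is $c>0$ such that the following hold for every $n\ge4$ and all estimators $\hat d_{ij}$ and $\hat{\mathbf A}$.

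(i) The supremum of $\mathbb E\,n^{-2}\sum_{i,j}|\hat d_{ij}-\sqrt{a(x_i,x_j)}|$, over finite nuisance spaces satisfying (A1) with $x,y^{(1)},y^{(2)}$ independent, is at least $cn^{-1/2}$. In the chordal case the same holds for $\mathbb E\|\hat{\mathbf A}-\mathbf A_1\|$.

(ii) If the supremum is instead over conditionally independent nuisances satisfying (A1), and (A2) with $\delta=1/n$, these lower bounds become $c$.

## 4. Alternating filtering algorithm

The algorithm uses two kernels. The first acts on the *distance profile*
$$u_k(\xi)=n^{-1/2}\big(D_k(\xi,\xi_j)\big)_{j=1}^n,\qquad |u_k|\le2,$$
which is observed at the sample points. For an integer $m$, let $\mathbf K_k=[\![(1+\langle u_k(\cdot),u_k(\cdot)\rangle)^m]\!]$.

The second acts on estimated positions. Let $\psi_k$ be the Matérn kernel, that is, the radial reproducing kernel of the Sobolev space $\mathcal H_k=H^{2p+1}(\mathbb R^{p_k})$. For a point cloud $\hat z_k=(\hat z_{k,i})_i$, let $\boldsymbol\Psi(\hat z_k)=n^{-1}\mathbf H(\psi_k(\hat z_{k,i}-\hat z_{k,j}))_{ij}\mathbf H$.

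**Algorithm 1 (Alternating filtering).**

*Input:* the two distance matrices and the dimensions $p_1,p_2$.

*Parameters:* an integer $m$ and positive numbers $\Lambda,\theta,C_*$.

*Output:* point clouds $\hat z_1,\hat z_2$.

Set all $\hat z_{k,i}=0$. For $\tau=\frac12,\frac14,\frac18,\dots$, as long as $\tau\ge C_*\tau_n$, do the following for $k=1$ and then for $k=2$.

1. Form $\mathbf G=\Lambda^2\mathbf K_{k'}+\theta^2\boldsymbol\Psi(\hat z_{k'})+\tau^2\mathbf I$.
2. Compute $\hat{\mathbf A}=\operatorname{Filt}(\mathbf D_k;\mathbf G,\tau)$.
3. Keep the positive parts of the $p_k$ largest eigenvalues of $-(\hat{\mathbf A}+\hat{\mathbf A}^T)/4$, and write the result as $\hat{\mathbf Z}\hat{\mathbf Z}^T$ with $\hat{\mathbf Z}\in\mathbb R^{n\times p_k}$.
4. Let $\hat z_{k,i}$ be the $i$-th row of $\sqrt n\,\hat{\mathbf Z}$.

### 4.1. The role of the two kernels

Write the unknown map $f_k$ as a polynomial plus a remainder with small derivatives. The coordinates $\iota_{k'}$ turn out to be approximately affine in the raw profile $u_{k'}$. So $\mathbf K_{k'}$ represents the polynomial part without any estimate of the positions. Only the remainder is evaluated at estimated positions. Its Lipschitz constant is small, so only a small fraction of the current error passes to the other sensor. This is the source of the contraction, and it is why the degree $m$ does not grow with $n$.

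### 4.2. Comparison with alternating diffusion

In the examples that prove Theorem 3.5(i), all observed squared distances between different samples are at least $3/4$, with probability arbitrarily close to one. Consider the AD matrix of [23], with bandwidth $\epsilon$ and a kernel that is positive at zero and has Gaussian decay. On these examples it tends to the identity whenever $\epsilon=o(1/\log n)$, because the off-diagonal affinities in each row sum to $O(ne^{-c/\epsilon})$. Theorem 3.1 applies to the same examples with $\delta=1$.

## 5. Conclusions

In the isometric product model with bounded diameters, the nuisance enters our error bounds only through the correlation parameter $\delta$. The reason is that the identity (1) holds for distant pairs as well as for neighbors. All $n^2$ distances are therefore informative, and the sample need not fill the nuisance space.

Several questions remain. We do not know whether the rate in Theorem 3.3 is attainable in polynomial time. We have not optimized the logarithms or the dependence on $\delta$. The constants in Theorem 3.2 may be large, and we have not tested Algorithm 1 numerically. Finally, apart from the perturbations allowed in Theorem 3.1, our results do not cover sensors that distort the product structure.

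## Appendix A. Proofs of the theorems in Section 3

### A.1. Transferring the correlation condition to the sample

We need an empirical version of (A2) for functions that themselves depend on the sample. We combine sample compression [14] with Maurey's approximation argument [18]. For classes that do not depend on the sample, related bounds appear in [22].

A *rule* reads the sample points in a fixed set of indices and returns a measurable function of $\xi$. A sample-dependent class $\mathcal F$ is *$K$-compressible*, $K\ge1$, if its members are bounded by $K$ and the following holds for each $t\in(0,1]$, with $q_t=Kt^{-2}\log^2(n/t)$. There is a deterministic list of at most $e^{q_t}$ rules, each reading at most $q_t$ points, such that for every sample and every $f\in\mathcal F$, some rule returns $f'$ with
$$(\nu+\nu_n)\{|f-f'|>t\}\le K/n .$$

We say *compressible* when $K$ is independent of $n$ and of the nuisance. Sums and bounded multiples of compressible classes are compressible. There are two basic examples.

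**(E1)** Fix $m$ and a bounded kernel $c$. Take the linear combinations, with coefficients bounded in $\ell^1$, of products of at most $m$ functions $c(\cdot,\xi_j)$.

To compress such an $f$, write it as a constant times the expectation of a random term that is a signed product or zero. Average $\lceil Ct^{-2}\log n\rceil$ independent terms. By Hoeffding's inequality, the error at any given point exceeds $t$ with probability at most $1/n$. By Fubini's theorem, some realization is an approximation of the required kind. Each term has at most $2(n+1)^m+1$ possible values, which bounds the number of rules.

In particular, for $\|v\|\le1$ we have $[\![c]\!]v=[f]$, where $f=n^{-1/2}\sum_j(\mathbf Hv)_j\,c(\cdot,\xi_j)$ belongs to such a class.

**(E2)** A deterministic bounded class with sup-norm $t$-nets of size at most $e^{C/t}$ is compressible. This includes bounded subsets of $C^s$ on a ball of dimension at most $s$, by the entropy bound of [11].

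**Lemma A1.** If $\mathcal F$ is $K$-compressible, then with probability at least $1-n^{-2}$, all $f\in\mathcal F$ satisfy
$$\|f\|_\nu\le10\|f\|_n+C_K\tau_n,\qquad\|f\|_n\le10\|f\|_\nu+C_K\tau_n .$$

*Proof.* After dividing by $K$, we may assume $|f|\le1$. Let $t$ range over the powers of two in $[n^{-1/2},1]$. Fix a rule at scale $t$, with output $f'$, and let $E=\{|f'|>2t\}$.

Conditionally on the points that the rule reads, the number $Z$ of other points in $E$ is binomial. Each of the events $Z\ge2\mathbb EZ+s$ and $Z\le\mathbb EZ/2-s$ has probability at most $e^{-s}$. Take $s=C_Kt^{-2}\log^2n$ and a union bound over rules and scales. With probability at least $1-n^{-2}$, for both orderings $(\pi,\pi')$ of $(\nu,\nu_n)$ and all rules,
$$\pi(E)\le2\pi'(E)+(q_t+2s)/n .$$
Choosing a rule that approximates $f$, we obtain
$$\pi\{|f|>3t\}\le2\pi'\{|f|>t\}+C_Kt^{-2}n^{-1}\log^2n .$$
Pointwise,
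$$f^2\le\frac{36}n+36\sum_tt^21_{|f|>3t},\qquad\sum_tt^21_{|f|>t}\le\frac43f^2 .$$
There are $O(\log n)$ scales, so $\int f^2d\pi\le96\int f^2d\pi'+C_K\tau_n^2$. ∎

Call $\ell=c+\langle w,u_k\rangle$ a *bounded affine function of $u_k$* if $|c|$ and $\|w\|$ are bounded by a constant. These functions form a class of type (E1).

**Lemma A2.** Assume (A1) and (A2), and put $\kappa_0=100\delta^{-1/2}$. Let $\mathcal F$ be a $K$-compressible class of functions of $(x,y^{(k')})$. With high probability the following hold.

(a) For all $\|v\|\le1$ and $\varphi\in\mathcal F$,
$$\|\mathbf B_kv\|\le\kappa_0\big(\|\mathbf B_kv-[\varphi]\|+C_K\tau_n\big).$$

(b) If a linear map $R$ sends the unit ball into $\{[\varphi]:\varphi\in\mathcal F\}$, then for every $\tau>0$ the matrices $\mathbf B_k$ and $\mathbf G=RR^T+\tau^2\mathbf I$ satisfy (F2) with $\kappa=\kappa_0(1+C_K\tau_n/\tau)$.

(c) $\mathbf A_k^2\preceq C\delta^{-1}(\mathbf D_k^2+\tau_n^2\mathbf I)$, with $C$ absolute.

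(d) If $|f|\le C$, $\|v\|\le C$ and $\|[f]-\mathbf A_kv\|\le C\tau_n$, then some bounded affine function $\ell$ of $u_k$ satisfies $\|f-\ell\|_n\le C'\tau_n$. The new constants depend only on $C$ and $\delta$.

*Proof.* (a) Write $\mathbf B_kv=[f]$, where $f$ is a function of $y^{(k)}$ from (E1). By (A2), $\operatorname{Var}_\nu(f-\varphi)\ge\delta\operatorname{Var}_\nu f$. Apply Lemma A1 to the classes $\{f-c\}$ and $\{f-\varphi-c\}$, with $c$ in a bounded interval. This gives
$$\|[f]\|\le10\sqrt{\operatorname{Var}_\nu f}+C\tau_n,\qquad\sqrt{\operatorname{Var}_\nu(f-\varphi)}\le10\|[f-\varphi]\|+C_K\tau_n .$$
The three inequalities prove (a).

(b) By homogeneity, assume $\|\mathbf G^{-1/2}\mathbf B_kv\|+\|v\|=1$. By factorization, $\mathbf B_kv=Rw+\tau e$ with $\|w\|,\|e\|\le1$. Then (a) gives $\|\mathbf B_kv\|\le\kappa_0(\tau+C_K\tau_n)$.

(c) Apply (a) to the class (E1) of the kernel $a_k$, with $[\varphi]=-\mathbf A_kv$. For unit $v$,
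$$\|\mathbf A_kv\|\le\|\mathbf D_kv\|+\|\mathbf B_kv\|\le(1+\kappa_0)\|\mathbf D_kv\|+C\kappa_0\tau_n .$$

(d) By (c) and factorization, $\mathbf A_kv=\mathbf D_kw+\tau_ne$ with $w$ and $e$ bounded. Moreover $\mathbf D_kw=[\langle\mathbf Hw,u_k\rangle]$. Choose the constant term of $\ell$ to match the empirical mean of $f$. ∎

### A.2. Proof of Theorem 3.1

Let $\tau\ge\tau_n$ and $\mathbf G_0=\mathbf D_2^2+\tau^2\mathbf I$. Since $\mathbf A_1=\mathbf A_2$, Lemma A2(c) for the second sensor gives (F1) with $\lambda=C\delta^{-1/2}$. Lemma A2(b), with $k=1$ and $R=\mathbf D_2$, gives (F2) with $\kappa=C\delta^{-1/2}$. Theorem 2.2 proves the first claim.

Now add symmetric perturbations $\mathbf E_k$ of norm at most $\tau$. The matrix $\mathbf B_1+\mathbf E_1$ satisfies (F2) for $\mathbf G_0$ with constant $3\kappa$. The new reference $(\mathbf D_2+\mathbf E_2)^2+\tau^2\mathbf I$ lies between $\mathbf G_0/3$ and $3\mathbf G_0$. Apply Remark 2.3 and Theorem 2.2. ∎

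### A.3. Proof of Theorem 3.2

Translate the embeddings so that their images lie in the unit ball. Let $\mathbf Z_k$ be the $n\times p_k$ matrix whose columns are $[\iota_k^l]$, where $\iota_k^l$ are the coordinates of $\iota_k$. Then $\mathbf A_k=-2\mathbf Z_k\mathbf Z_k^T$ and $\|\mathbf Z_k\|\le1$.

By Hoeffding's inequality, $\mathbf Z_k^T\mathbf Z_k\succeq(2L)^{-1}\mathbf I$ with high probability. Each column of $\mathbf Z_k$ is then $\mathbf A_kv$ for a bounded $v$. By Lemma A2(d), there is a map $\ell_k$, whose coordinates are bounded affine functions of $u_k$, with
$$\|\iota_k-\ell_k\|_n\le C\tau_n.\tag{A.1}$$

We prove the following claim, with $C_1=Cp^{3/2}L^{1/2}\delta^{-1}$ for a large absolute constant $C$.

> If $\operatorname{err}_{k'}\le2C_1\tau$ when sensor $k$ is processed at level $\tau$, then afterwards $\operatorname{err}_k\le C_1\tau$.

Initially both errors are at most $1$, so the claim and induction give a final error of at most $2C_1C_*\tau_n$. The parameters will be chosen in the order $\theta,m,\Lambda,C_*$. The event on which we work is the same for all levels.

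**Step 1: replacing the estimated positions by the true ones.** Define
$$R_1w=[\langle w,(1,u_{k'})^{\otimes m}\rangle],\qquad R_2\varphi=[\varphi\circ\iota_{k'}]\quad(\varphi\in\mathcal H_{k'}).$$
Then $\mathbf K_{k'}=R_1R_1^T$. Also $\boldsymbol\Psi(\hat z_{k'})=\hat R\hat R^T$, where $\hat R\varphi=n^{-1/2}\mathbf H(\varphi(\hat z_{k',i}))_i$.

The Matérn kernel is radial, so we may assume that the optimal isometry in $\operatorname{err}_{k'}$ is the identity. By Sobolev embedding, the unit ball of $\mathcal H_{k'}$ is bounded in $C^{p+1}$. In particular its members are $C_2$-Lipschitz, with $C_2=C_2(p)$. Hence $\|\hat R-R_2\|\le2C_1C_2\tau$.

Choose $\theta=1/(2C_1C_2)$. Then $\theta\|\hat R-R_2\|\le\tau$, which implies
$$\tfrac13\mathbf G_0\preceq\mathbf G\preceq3\mathbf G_0,\qquad\mathbf G_0:=\Lambda^2R_1R_1^T+\theta^2R_2R_2^T+\tau^2\mathbf I.\tag{A.2}$$

**Step 2: condition (F1) for $\mathbf G_0$.** Let $f$ be a coordinate of $f_k$. By the Arzelà–Ascoli and Weierstrass theorems, $f$ can be approximated to any prescribed accuracy in $C^{2p+1}$, on the ball of radius two, by a polynomial $P$ from a finite set. This set depends only on $p$, $L$ and the accuracy.

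Multiply $f-P$ by a fixed cutoff. For a suitable accuracy we obtain $f=P+\varphi$ on the unit ball, with $\|\varphi\|_{\mathcal H_{k'}}\le\theta$. Let $m$ bound the degrees of the polynomials. Then
$$[f\circ\iota_{k'}]=[P\circ\ell_{k'}]+[\varphi\circ\iota_{k'}]+[P\circ\iota_{k'}-P\circ\ell_{k'}].$$
Since $\ell_{k'}$ has bounded coefficients, the first term is $R_1w$ with $\|w\|$ at most a constant. Take $\Lambda$ to be this constant. The third term has norm $O(\tau_n)$ by (A.1), because $\iota_{k'}$ and $\ell_{k'}$ are uniformly bounded. It is therefore at most $\tau$ if $C_*$ is large.

Thus each column of $\mathbf Z_k$ equals $\Lambda R_1w_1+\theta R_2w_2+\tau w_3$ with all $\|w_j\|\le1$. By factorization, $\|\mathbf G_0^{-1/2}\mathbf Z_k\|\le\sqrt{3p}$. So (F1) holds with $\lambda=2\sqrt{3p}$.

**Step 3: condition (F2) for $\mathbf G_0$.** Expand $\langle w,(1,u_{k'})^{\otimes m}\rangle$ in products of the functions $D_{k'}(\cdot,\xi_j)$. By the Cauchy–Schwarz inequality, the coefficients have $\ell^1$ norm at most $2^{m/2}\|w\|$. So $R_1$ gives a class of type (E1), and $R_2$ gives a class of type (E2). Both consist of functions of $(x,y^{(k')})$.

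Apply Lemma A2(b) to $R=(\Lambda R_1,\theta R_2)$. After enlarging $C_*$, condition (F2) holds with $\kappa=2\kappa_0$. Neither $\lambda$ nor $\kappa$ depends on $\theta$, $m$ or $\Lambda$.

**Step 4: the new error.** By (A.2), Remark 2.3 and Theorem 2.2, $\|\hat{\mathbf A}-\mathbf A_k\|\le Cp\delta^{-1}\tau$ with $C$ absolute. The truncation in Algorithm 1 gives a best positive semidefinite approximation of rank at most $p_k$ in operator norm. Therefore
$$\|\hat{\mathbf Z}\hat{\mathbf Z}^T-\mathbf Z_k\mathbf Z_k^T\|_F\le\sqrt{2p}\,\|\hat{\mathbf A}-\mathbf A_k\| .$$
For matrices of equal size with $\mathbf Z$ of full column rank, [24, Lemma 5.4] states that
$$\min_{O\text{ orthogonal}}\|\hat{\mathbf Z}-\mathbf ZO\|_F^2\le\frac{\|\hat{\mathbf Z}\hat{\mathbf Z}^T-\mathbf Z\mathbf Z^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(\mathbf Z)^2}.$$
For $\mathbf Z=\mathbf Z_k$, the left side is at least $\operatorname{err}_k^2$. Hence $\operatorname{err}_k\le C_1\tau$. ∎

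### A.4. Two geometric lemmas

Write $\operatorname{dist}$ and $B(x,r)$ for the background distance and its balls. By compactness, the metrics in $\mathcal G$ are uniformly equivalent to the background metric. Their injectivity radii are bounded below, and all derivatives of $d_g^2$ are uniformly bounded near the diagonal.

For a probability measure $\sigma$, let $F^g_\sigma(x)=\int d_g^2(x,\cdot)\,d\sigma$. A *$\rho$-system* is a finite family of probability measures such that every closed ball of radius $\rho$ contains the support of one of them. The next lemma is an averaged form of the familiar use of distance differences as coordinates; compare [12].

**Lemma A3.** The following hold uniformly in $g\in\mathcal G$.

(a) Let $r_0$ be sufficiently small, let $\rho\le r_0^2$, and let $o\in\mathcal M$. Every $\rho$-system has members $\sigma_0,\dots,\sigma_d$, supported in $B_g(o,2r_0)$, such that $\chi=(F^g_{\sigma_l}-F^g_{\sigma_0})_{l=1}^d$ is a chart on $B_g(o,r_0)$. Its image contains the open ball of radius $r_0^2$ about $\chi(o)$. The Lipschitz constants and all derivatives of $\chi$ and $\chi^{-1}$ are bounded in terms of $r_0$ and $\mathcal G$.

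(b) There are $\rho_0$ and $C$ such that every $\rho_0$-system satisfies
$$\operatorname{dist}(x,x')\le C\max_{\sigma,\sigma'}\big|(F^g_\sigma-F^g_{\sigma'})(x)-(F^g_\sigma-F^g_{\sigma'})(x')\big| .$$

*Proof.* In normal coordinates at $o$, we have $\partial_x\partial_{x'}d_g^2=-2\mathbf I+O(r_0)$ on $B_g(o,2r_0)^2$. Choose $\sigma_0$ supported within $\rho$ of the origin. Choose $\sigma_l$ supported within $\rho$ of $r_0$ times the $l$-th basis vector. Then $D\chi=-2r_0\mathbf I+O(r_0^2)$, so $\|D\chi+2r_0\mathbf I\|\le r_0$ for small $r_0$. The inverse function theorem gives (a).

Fix one such $r_0$. If $d_g(x,x')<r_0$, then (b) follows from (a) with $o=x$. Otherwise choose $\sigma$ near $x'$ and $\sigma'$ near $x$. The expression in (b) equals $2d_g^2(x,x')+O(\rho_0)$, which is at least $r_0\,d_g(x,x')$ for small $\rho_0$. ∎

Fix $c_1>0$. Call $n$ points *spread* if every ball of radius $r\in[n^{-1/(2d)},1]$ contains at least $c_1nr^d$ of them.

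**Lemma A4.** Let $g,\hat g\in\mathcal G$, and let $(x_i)$ and $(\hat x_i)$ be spread. Put $\Delta_{ij}=d_g^2(x_i,x_j)-d_{\hat g}^2(\hat x_i,\hat x_j)$. Suppose that $\|\mathbf H\Delta\mathbf H\|\le n\eta$, with $\eta\ge n^{-1/2}$. For each $\gamma\in(0,1)$, if $\eta$ is small enough, there is a diffeomorphism $\Phi$ with
$$\|\Phi^*\hat g-g\|_\infty+\Big(\frac1n\sum_i\operatorname{dist}(\hat x_i,\Phi(x_i))^2\Big)^{1/2}\le C\eta^{1-\gamma}.$$
The constant and the smallness threshold depend only on $\mathcal M,\mathcal G,c_1,\gamma$.

*Proof.* We use a small constant $r_0$, chosen in Step 2, and set $\rho=\min(\rho_0,r_0^2)$.

**Step 1: a Lipschitz comparison.** Partition $\mathcal M$ into finitely many cells of diameter at most $\rho/2$. Group the indices according to the pair of cells containing $(x_i,\hat x_i)$. Call a group *large* if it has at least $c_\rho n$ elements.

For a small constant $c_\rho$, every ball of radius $\rho/2$ contains some $x_i$ from a large group, and likewise some $\hat x_i$. So the empirical measures of the large groups form a $\rho$-system in each configuration. Let $F_I$ and $\hat F_I$ be the corresponding averaged squared distances for $g$ and $\hat g$.

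For large groups $I,I'$, apply $\mathbf H\Delta\mathbf H$ to $1_I/|I|-1_{I'}/|I'|$. This vector has zero sum and norm $O(n^{-1/2})$. Since the number of groups is bounded, we get constants $c_{II'}$ and numbers $e_i\ge0$ such that
$$\big|(F_I-F_{I'})(x_i)-(\hat F_I-\hat F_{I'})(\hat x_i)-c_{II'}\big|\le e_i,\qquad\frac1n\sum_ie_i^2\le C_\rho\eta^2.\tag{A.3}$$
The functions $F_I,\hat F_I$ are uniformly Lipschitz. Lemma A3(b) therefore gives
$$\begin{aligned}\operatorname{dist}(\hat x_i,\hat x_j)&\le C_3(\operatorname{dist}(x_i,x_j)+e_i+e_j),\\ \operatorname{dist}(x_i,x_j)&\le C_3(\operatorname{dist}(\hat x_i,\hat x_j)+e_i+e_j),\end{aligned}\tag{A.4}$$
where $C_3$ does not depend on $r_0$ or $\rho$.

Call $i$ *good* if $e_i\le\sqrt\eta$. At most $C_\rho\eta n$ indices are not good. For small $\eta$, every large group contains a good index. Also, every ball of radius $C\eta^{1/d}$ contains some $x_i$ with $i$ good.

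**Step 2: local maps.** Let $i_0$ be good, and put $o=x_{i_0}$ and $\hat o=\hat x_{i_0}$. Lemma A3(a) gives large groups $I_0,\dots,I_d$ such that $\hat\chi=(\hat F_{I_l}-\hat F_{I_0})_l$ is a chart on $B_{\hat g}(\hat o,r_0)$.

Each of these groups contains a good index. By (A.4), all their points $x_j$ lie within $Cr_0$ of $o$ when $\eta$ is small, with $C$ independent of $r_0$. Fix $r_0$ so that this is well below the injectivity radii. Then $\chi=(F_{I_l}-F_{I_0}-c_{I_lI_0})_l$ is smooth on $B(o,r_0)$, with bounded derivatives of each order.

By (A.3), $|\chi(o)-\hat\chi(\hat o)|\le C\sqrt\eta$. Let $r_1$ be a small multiple of $r_0^2$. Then $\Phi_o=\hat\chi^{-1}\circ\chi$ is defined on $B(o,r_1)$, with bounded derivatives of each order. Moreover,
$$\operatorname{dist}(\hat x_i,\Phi_o(x_i))\le Ce_i\qquad\text{for }x_i\in B(o,r_1).\tag{A.5}$$
This is trivial if $e_i>r_1$. Otherwise (A.4) places $\hat x_i$ in the domain of $\hat\chi$, and (A.5) follows from (A.3).

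**Step 3: comparing the metrics.** Fix an integer $s$ with $(s-1)/(s+d+1)\ge1-\gamma$. Put
$$h=\eta^{1/(s+d+1)},\qquad\varepsilon=h^{s-1}=\eta h^{-d-2}\le\eta^{1-\gamma}.$$
Note that $n^{-1/(2d)}\le\eta^{1/d}=o(h)$.

For each $x\in\mathcal M$ and unit vector $v\in T_x\mathcal M$, there are weights $\alpha_i$, supported on the points $x_i\in B(x,h)$, such that
$$\begin{gathered}\sum_i\alpha_i=0,\qquad\|\alpha\|_1\le Ch^{-1},\qquad n\|\alpha\|^2\le Ch^{-d-2},\\ \Big|\sum_i\alpha_if(x_i)-\partial_vf(x)\Big|\le Ch^s\|f\|_{C^{s+1}}.\end{gathered}\tag{A.6}$$
This is local polynomial reproduction, as in [25]. To construct the weights, fix interpolation nodes for polynomials of degree at most $s$ in the ball of radius $1/2$, and scale them by $h$ in normal coordinates at $x$. Interpolation remains uniformly stable when each node moves within a ball of radius $ch$, for small $c$. Each such ball contains at least $c'nh^d$ sample points. Form that many disjoint sets of nodes, differentiate each interpolant at $x$, and average. Evaluating instead of differentiating gives weights that reproduce $f(x)$, with norm and error bounds at least as good.

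Take $x\in B(o,r_1/2)$ and consider the smooth function
$$E(z,z')=d_g^2(z,z')-d_{\hat g}^2(\Phi_o(z),\Phi_o(z')).$$
By (A.5), $|E(x_i,x_j)-\Delta_{ij}|\le C(e_i+e_j)$. Hence
$$\Big|\sum_{i,j}\alpha_i\alpha_jE(x_i,x_j)\Big|\le n\eta\|\alpha\|^2+C\|\alpha\|_1\sqrt n\,\|\alpha\|\,\eta\le C\varepsilon .$$
Apply (A.6) in each variable. The sum differs by $O(h^{s-1})$ from
$$\partial_v\partial'_vE(x,x)=-2(g-\Phi_o^*\hat g)(v,v).$$
So $|g-\Phi_o^*\hat g|\le C\varepsilon$ on $B(o,r_1/2)$.

**Step 4: gluing.** Choose boundedly many good centers $o$ such that the balls $B(o,r_1/4)$ cover $\mathcal M$. Embed $\mathcal M$ in a Euclidean space.

By (A.5), $|\Phi_o(x_i)-\Phi_{o'}(x_i)|\le Ce_i$ wherever both maps are defined. The weights of Step 3 then show that $\Phi_o-\Phi_{o'}$ is $O(h^s+\eta h^{-1-d/2})=O(\varepsilon)$ in $C^1$ on $B(o,r_1/2)\cap B(o',r_1/2)$.

Average the maps $\Phi_o$ with a uniformly smooth partition of unity, and project to the nearest point of $\mathcal M$. The resulting smooth map $\Phi$ is bounded in $C^2$ and lies within $O(\varepsilon)$ of each $\Phi_o$ in $C^1$. Therefore
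$$|\Phi^*\hat g-g|\le C\varepsilon,\qquad\operatorname{dist}(\hat x_i,\Phi(x_i))\le C(\varepsilon+e_i).$$

It remains to show that $\Phi$ is a diffeomorphism. It is a local diffeomorphism and is injective on balls of a fixed radius. Suppose $\Phi(x)=\Phi(x')$, and choose good $i,j$ with $x_i,x_j$ within $C\eta^{1/d}$ of $x,x'$. Then $\operatorname{dist}(\hat x_i,\hat x_j)=o(1)$ as $\eta\to0$. By (A.4), $\operatorname{dist}(x,x')=o(1)$, so $x=x'$ for small $\eta$. Finally, the image of $\Phi$ is open and closed, so $\Phi$ is onto. ∎

### A.5. Proof of Theorem 3.3

Take $k=1$. We construct from the data a reference that is within a constant factor of
$$\mathbf G_0=\mathbf A_1^2+\tau_n^2\mathbf I .$$
This matrix satisfies (F1) with $\lambda=1$. It satisfies (F2) with bounded $\kappa$, by Lemma A2(b) with $R=\mathbf A_1$. All constants used by the estimator depend only on $(\mathcal M,\mathcal G,c_0,\delta)$.

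**Step 1: candidates built from the second sensor.** Fix a $\rho_0$-system $\sigma_1,\dots,\sigma_r$ consisting of normalized restrictions of $\mathrm{vol}$ to balls. Let $\Xi_g=(F^g_{\sigma_l}-F^g_{\sigma_1})_{l\le r}$. By Lemma A3(b), these maps are uniformly bi-Lipschitz. For $g,g'\in\mathcal G$ and $z,z'\in\mathbb R^r$, define
$$\Gamma_{g,g'}(z,z')=\min_{x,x'\in\mathcal M}\big\{d_g^2(x,x')+C_4|z-\Xi_{g'}(x)|+C_4|z'-\Xi_{g'}(x')|\big\}.$$
For large $C_4$ we have $\Gamma_{g,g'}(\Xi_{g'}(x),\Xi_{g'}(x'))=d_g^2(x,x')$. The function $\Gamma$ is symmetric and Lipschitz in $(z,z')$. It is also Lipschitz in $(g,g')$ for the $C^0$ norm.

The density $\omega_l=d(\sigma_l-\sigma_1)/d\mu$ is bounded and has mean zero. Put $v_l=n^{-1/2}(\omega_l(x_j))_j$. Hoeffding's inequality, applied to the empirical mean of $\omega_l$ and conditionally on each $x_i$, gives $\|[\Xi^l_{g_2}]-\mathbf A_2v_l\|\le C\tau_n$ with high probability. By Lemma A2(d), there is a map $\ell^*$, whose coordinates are bounded affine functions of $u_2$, with $\|\Xi_{g_2}-\ell^*\|_n\le C\tau_n$.

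A *candidate* is a matrix
$$\mathbf C=[\![\Gamma_{g,g'}(\ell(\cdot),\ell(\cdot))]\!],$$
where $g,g'\in\mathcal G$ and $\ell$ is affine in $u_2$ with the same coefficient bound as $\ell^*$. The set of candidates is determined by the data. The candidate $\mathbf C_0$ given by $(g_1,g_2,\ell^*)$ satisfies
$$\|\mathbf C_0-\mathbf A_1\|\le\|\mathbf C_0-\mathbf A_1\|_F\le C\tau_n.\tag{A.7}$$

For a candidate $\mathbf C$ and $\|w\|\le1$, we have $\mathbf Cw=[\varphi]$ with
$$\varphi=n^{-1/2}\sum_j(\mathbf Hw)_j\,\Gamma_{g,g'}(\ell(\cdot),\ell(\xi_j)).$$
These are functions of $(x,y^{(2)})$, and they form a compressible class. Indeed, accuracy $O(t)$ is reached by four successive approximations:

1. Replace $(g,g')$ by an element of a $C^0$ $t$-net of $\mathcal G^2$, of size at most $e^{C/t}$ [11].
2. Round the bounded vectors $\ell(\xi_j)$ to a grid of at most $(C/t)^r$ points.
3. Reduce the sum to $O(t^{-2}\log n)$ terms, as in (E1).
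4. Compress the $r$ coordinates of $\ell(\cdot)$ by (E1).

**Step 2: testing against the first sensor.** Call a candidate *admissible* if
$$\mathbf C^2\preceq\lambda_1^2(\mathbf D_1^2+\tau_n^2\mathbf I).$$
By (A.7) and Lemma A2(c), $\mathbf C_0$ is admissible for a suitable constant $\lambda_1$.

Let $\mathbf C$ be admissible and $\|w\|\le1$. By factorization, $\mathbf Cw=\mathbf D_1v+\tau_ne$ with $\|v\|,\|e\|\le\lambda_1$. Thus
$$\|\mathbf B_1v-(\mathbf Cw-\mathbf A_1v)\|\le\lambda_1\tau_n .$$
The vector in parentheses comes from a compressible class of functions of $(x,y^{(2)})$. After rescaling, Lemma A2(a) gives $\|\mathbf B_1v\|\le C\tau_n$. So $\mathbf Cw=\mathbf A_1v+O(\tau_n)$, and factorization yields
$$\mathbf C^2\preceq C\mathbf G_0\quad\text{for every admissible }\mathbf C.\tag{A.8}$$

**Step 3: choosing a largest admissible candidate.** By (A.7), $\mathbf G_0\preceq C(\mathbf C_0^2+\tau_n^2\mathbf I)$. Together with (A.8), this gives a constant $\lambda_2$ for which the choice $\hat{\mathbf C}=\mathbf C_0$ satisfies
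$$\mathbf C^2\preceq\lambda_2^2(\hat{\mathbf C}^2+\tau_n^2\mathbf I)\quad\text{for every admissible }\mathbf C.\tag{A.9}$$
The estimator selects any admissible $\hat{\mathbf C}$ satisfying (A.9), and sets $\mathbf G=\hat{\mathbf C}^2+\tau_n^2\mathbf I$.

Then $\mathbf G\preceq C\mathbf G_0$ by (A.8). Taking $\mathbf C=\mathbf C_0$ in (A.9) gives $\mathbf G_0\preceq C\mathbf G$. By Remark 2.3 and Theorem 2.2, the matrix $\tilde{\mathbf A}=\operatorname{Filt}(\mathbf D_1;\mathbf G,\tau_n)$ satisfies
$$\|\tilde{\mathbf A}-\mathbf A_1\|\le C_5\tau_n .$$

**Step 4: fitting a manifold.** For small $c_1$, the true sample is spread with high probability, by Chernoff's bound and a union bound over nets at dyadic radii. The estimator selects $\hat g\in\mathcal G$ and a spread configuration $(\hat x_i)$ such that
$$\big\|n^{-1}\mathbf H\big(d^2_{\hat g}(\hat x_i,\hat x_j)\big)_{ij}\mathbf H-\tilde{\mathbf A}\big\|\le2C_5\tau_n .$$
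The truth is such a choice. Lemma A4, with $\eta=3C_5\tau_n$, proves the theorem.

If a required choice does not exist, the estimator returns an arbitrary value. After slightly relaxing the constants, all searches can be restricted to countable dense sets of parameters, so the estimator is measurable. ∎

### A.6. Proof of Theorem 3.5

Consider the mixed difference
$$T=a(x_1,x_2)-a(x_1,x_3)-a(x_4,x_2)+a(x_4,x_3),$$
and its analogues for all quadruples of distinct indices.

Estimates of the distances, clipped to $[0,1]$, give estimates of these quantities whose average error is at most a constant times the loss in the theorem. In the chordal case, the same is true of $\hat{\mathbf A}$. Indeed, $\mathbf A_1$ has bounded rank, so truncating $\hat{\mathbf A}$ to that rank gives Frobenius error at most $C\|\hat{\mathbf A}-\mathbf A_1\|$, and $T$ is the same mixed difference of entries of $n\mathbf A_1$.

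It therefore suffices to bound from below the Bayes risk for $T$, with estimates clipped to $[-1,1]$, under a random choice of the nuisance spaces.

Fix a density $q$ supported on $[3/4,1]$ such that $\sqrt q$ is Lipschitz on $\mathbb R$. Let $\zeta^{(k)}_{ll'}$, for $k=1,2$ and unordered pairs $l\ne l'$ in $\{1,\dots,J\}$, be independent with density $q$. We use the fact that any symmetric assignment of nonzero distances in $[1/2,1]$ satisfies the triangle inequality.

(i) Let $\mathcal N_k=\{1,\dots,J\}$ with $b_k(l,l')=\zeta^{(k)}_{ll'}$ for $l\ne l'$. Let the nuisance variables be uniform and independent of each other and of $x$. As $J\to\infty$ with $n$ fixed, the probability of a repeated label tends to zero. The joint law of the positions and the data then converges in total variation to that of the experiment
$$D_k(\xi_i,\xi_j)=a(x_i,x_j)+\zeta^{(k)}_{ij}$$
with independent errors. We bound the risk in this experiment.

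Reveal $x_2,\dots,x_n$. In normal coordinates at a point, $\partial_x\partial_{x'}a=-2\mathbf I$ at the origin. So there is a product of coordinate cubes for $(x_1,x_2,x_3)$ on which the derivative of $T$ in the first coordinate of $x_1$ is at least $c$.

Shift that coordinate by $t$. This changes $T$ by at least $ct$, and shifts each of $2(n-1)$ independent observations by $O(t)$. The squared Hellinger distance between the two laws of the data is $O(nt^2)$. For $t=c'n^{-1/2}$ with $c'$ small, their total variation distance is at most $1/2$. The two conditional risks then sum to at least $ct/2$. Integrating over the cubes proves (i).

(ii) Let $\mathcal N_k=\mathcal P\times\{1,\dots,J\}$, where $\mathcal P$ is a finite net of $\mathcal M$. Set
$$b_k\big((z,l),(z',l')\big)=\zeta^{(k)}_{ll'}-a(z,z')\qquad(l\ne l'),$$
and set $b_k=1$ for distinct points with $l=l'$. These values lie in $[1/4,1]$, so they are squared distances of a metric.

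Given $x$, generate the two nuisances independently as follows. The label $l$ is uniform. The point $z$ is a nearest net point to $x$ with probability $1-1/n$, and a fixed net point otherwise. By the sufficient condition in Section 3, (A2) holds with $\delta=1/n$.

The event that the first alternative is used all $2n$ times is independent of the positions and has probability $(1-1/n)^{2n}\ge1/16$. Condition on this event, let $J\to\infty$, and refine the net. The terms involving $a$ cancel in the limit, so the law of the data converges in total variation, uniformly in the positions, to a law that does not depend on them. Since $T$ is not almost surely constant, its Bayes risk is bounded below by a positive constant. ∎
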